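# Weak Outliers Do Not Add Up: Limits of Falsifying Causal Graphs With Unknown Root Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

One outlier can falsify a causal graph, even if only a bound $k$ on its number of root causes is known (Orchard, Faller and Janzing, 2026). One might hope that many inconclusive outliers could be pooled to the same effect. We show that this largely fails. For $k=1$ and arbitrary mechanisms, we find the exact outlier rate up to which a Markov equivalent graph cannot be falsified at any sample size. For linear Gaussian models and every $k$, we determine the logarithm of the sample complexity for rare outliers, including its leading constant. At fixed outlier strength, the sample complexity is superpolynomial in the inverse rate, whereas it is at most quadratic with known root causes. Finally, we find the optimal exponent of a p-value when the outlier must be selected from a batch, and give a test that attains it.

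## 1 Introduction

Outliers carry causal information that ordinary data do not. Orchard, Faller and Janzing (2026), henceforth OFJ, use this to test a candidate graph with a single outlier sample. Their power guarantees assume that the root causes are known. For unknown root causes they propose a leave-$k$-out p-value, which loses little power in their experiments. Their tests also require that the sample was not chosen for being anomalous.

In a monitored system, outliers are found by scanning many samples, and each may have its own unknown root cause. We ask what the best possible test can do in this setting.

The obstruction appears with two variables. Suppose the truth is $X\to Y$, the candidate is $Y\to X$, and $X$ is occasionally faulty. The candidate can blame two faults that never occur in the same sample. A fault at $Y$ explains the excess of unusual values of $Y$. A fault at $X$ fires when $Y$ happens to be unusual by chance. This counterfeit succeeds as long as chance supplies enough unusual values of $Y$.

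We show that such counterfeits exist for every Markov equivalent candidate, and that they determine the limits of falsification. We obtain:

- an exact, nonparametric criterion for falsifiability with one unknown root cause (Theorem 3);
- sharp sample complexity bounds for linear Gaussian models and every $k$ (Theorem 6);
- a p-value that remains valid under any selection of the outlier and has the optimal exponent (Proposition 8 and Theorem 9).

For Gaussian outliers of score about $s$ occurring at rate $\varepsilon$, the sample sizes are as follows. The constant $\kappa\in(0,1)$ is explicit.

| Root causes | $\varepsilon\to0$, $s$ fixed | $\varepsilon=1$, $s\to0$ |
|---|---|---|
| Known | $O(\varepsilon^{-2})$ | $O(s^{-1})$ |
| Unknown, two samples per regime | $O(\varepsilon^{-4})$ | $O(s^{-2})$ |
| Unknown, one sample per regime | $\exp\big((1+o(1))\frac{\log^2(1/\varepsilon)}{4\kappa s}\big)$ | $\exp(\Theta(1/s))$ |

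Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, which Section 5 applies to reversed edges and chains.

## 2 Related work

Information-theoretic outlier scores are due to Budhathoki et al. (2022). Their propagation is studied by Orchard et al. (2025), Ebtekar et al. (2025) and Haghighat and Janzing (2026). Li et al. (2025), Schkoda and Janzing (2026) and X. Guo et al. (2026) identify root causes without knowing the graph. The closest work is OFJ, whose null hypothesis we adopt. Their optimality results concern particular distributions of the scores with known root causes. We know of no earlier lower bounds for all tests when root causes are unknown.

Kumar and Sinha (2021) and Kumar et al. (2024) disentangle mixtures of interventions. The latter obtain polynomial sample complexity for a fixed number of linear Gaussian components. Our Gaussian alternative is such a mixture. The superpolynomial cost comes from controlling false positives under arbitrary corrupted mechanisms, as OFJ do. S. Guo et al. (2023) show the value of two samples per environment in a different model, and Ma et al. (2024) find exponential costs in a missing-data problem.

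Several tools are borrowed. Lemma 1 combines the convex hull method (Le Cam, 1973) with testing by betting (Ramdas et al., 2023). Corrupting a random position in a sequential process is familiar from collective sampling (Goldreich et al., 1998; Mahloujifar et al., 2019). For $k\ge2$ we hide a bit in the digits of a variable, as Shah and Peters (2020) do. The leave-$k$-out p-value is a partial conjunction p-value (Benjamini and Heller, 2008). We combine it with p-value weighting (Genovese et al., 2006), using ranks from a screening step as in Ionita-Laza et al. (2007). Bogomolov and Heller (2013) use related screening for replicability.

## 3 Preliminaries

Let $P$ be the ordinary distribution of real variables $X_1,\dots,X_n$ with causal DAG $\mathcal G$. We take $P$ as known, which only strengthens the lower bounds. The candidate $\hat{\mathcal G}$ is Markov equivalent to $\mathcal G$, so the conditional independences of $P$ cannot refute it. We number the variables in a topological order of $\hat{\mathcal G}$, and $\mathrm{PA}_j$ always denotes parents **in the candidate**. We fix versions of the conditionals $P_{X_j\mid \mathrm{PA}_j}$ and write $|a|_+=\max(a,0)$.

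For a set of nodes $\mathcal C$, let $\mathcal Q_{\mathcal C}$ consist of the distributions

$$\prod_{j\in\mathcal C}Q_{X_j\mid \mathrm{PA}_j}\prod_{j\notin\mathcal C}P_{X_j\mid \mathrm{PA}_j},$$

where the mechanisms $Q_{X_j\mid \mathrm{PA}_j}$ are arbitrary. For $1\le k<n$, put $\mathcal Q_k=\bigcup_{|\mathcal C|=k}\mathcal Q_{\mathcal C}$. This class includes $P$ and all distributions with fewer than $k$ root causes. If the candidate is correct and each sample has at most $k$ root causes, then the following holds.

> $H_0$: the samples $x^1,\dots,x^N$ are independent, and each is drawn from some member of $\mathcal Q_k$.

The member may differ between samples. Let $\tilde P\ll P$ be obtained by corrupting one mechanism of the **true** graph, and let $0<\varepsilon\le1$. The alternative is

> $H_1$: the samples are i.i.d. from $P_\varepsilon:=(1-\varepsilon)P+\varepsilon\tilde P$.

**Problem statement:** fix $0<\alpha<\beta<1$. Find the least $N$, denoted $N^*$, for which some level-$\alpha$ test of $H_0$ has power at least $\beta$ against $H_1$. Tests may be randomised and may depend on $\tilde P$ and $\varepsilon$.

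We use two standard devices. Put $C_0=1+8\log\frac1{\alpha(1-\beta)}$.

**Lemma 1 (Counterfeits and witnesses).**

1. *If $P_\varepsilon$ is at total variation distance at most $d$ from the convex hull of $\mathcal Q_k$, every level-$\alpha$ test has power at most $\alpha+Nd$.*
2. *Suppose $|\psi|\le B$ and $\mathbb E_Q\psi\le0$ for all $Q\in\mathcal Q_k$. If $\mathbb E_{P_\varepsilon}\psi\ge\nu>0$ and $\mathbb E_{P_\varepsilon}\psi^2\le B\nu$, then $N^*\le C_0B/\nu$. The same holds for any other null class and alternative.*

## 4 Limits of falsification with unknown root causes

Proofs not given in the text are in Appendix A.

### 4.1 Counterfeiting outliers with the wrong graph

Let $M_j$ be the likelihood ratio of $\tilde P$ to $P$ on the first $j$ variables:

$$M_j:=\mathbb E_P\Big[\frac{d\tilde P}{dP}\,\Big|\,X_1,\dots,X_j\Big],\qquad M_0=1.$$

The fault may change many of the candidate's conditionals. Nevertheless, its effect on the density is a *sum* of terms, each involving only one mechanism.

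**Lemma 2 (Increments are local).** *For $0<t<1$, let $F_j=1-t+tM_j$. Both $F_j/F_{j-1}$ and $M_j-M_{j-1}$ are, $P$-almost surely, functions of $(X_j,\mathrm{PA}_j)$.*

The candidate can therefore assign each term to a different sample. The only obstacle is that the resulting mechanisms must be non-negative. To measure it, define

$$\Delta:=\min_{w}\sum_{j=1}^n\mathbb E_P\big|\varepsilon(M_{j-1}-M_j)-w_j\big|_+,\qquad \Omega:=\sum_{j=1}^n\operatorname*{ess\,sup}_P\,(M_{j-1}-M_j),$$

where $w$ ranges over probability vectors. The weight $w_j$ is the share of samples in which node $j$ is blamed.

**Theorem 3 (Exact criterion for falsifiability).** *For every $k\ge1$, every level-$\alpha$ test has power at most $\alpha+N\Delta$. For $k=1$ and $\Delta>0$,*

$$\frac{\beta-\alpha}{\Delta}\le N^*\le\frac{C_0(n+1)^2}{\Delta^2}.$$

*Consequently, for $k=1$, $N^*$ is finite if and only if $\varepsilon\Omega>1$. If $\varepsilon\Omega\le1$, no test has power above its level, for any $N$ or $k$.*

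**Corollary 4 (Rare outliers falsify nothing).** *If $d\tilde P/dP\le e^s$ and $\varepsilon\le e^{-s}/n$, no test has power above its level against any graph in the Markov equivalence class of $\mathcal G$.*

*Proof.* Every $M_j$ lies in $[0,e^s]$, so $\Omega\le ne^s$. ∎

The corollary covers a fault that conditions a continuous root cause on having conditional outlier score at least $s$. Such faults are useless for falsification once their rate is $n$ times smaller than their tail probability $e^{-s}$.

### 4.2 Determining the sample complexity of Gaussian models

Let $P$ be a centred linear Gaussian model with positive noise variances. Let $Z$ be the standardised noise of the root cause in $\mathcal G$, and let the fault shift $Z$ by $\delta>0$. Put $s=\delta^2/2$. For large $\delta$, this is the root cause's conditional score to leading order.

Let $Z_j$ be the standardised residual of $X_j$ on $\mathrm{PA}_j$. These residuals are independent, and $Z=\sum_jc_jZ_j$ for a unit vector $c$. Under $\tilde P$ they have distribution $\mathcal N(\delta c,I)$. The vector $\delta c$ is the residual mean-shift score of X. Guo et al. (2026). We have

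$$\ell_j:=M_j/M_{j-1}=\exp(\delta c_jZ_j-c_j^2s).$$

Call $j$ *active* if $c_j\ne0$. List the active nodes as $v_1<\dots<v_m$, and write $L_l=M_{v_l}$ and $L_0=1$.

**Lemma 5 (Active nodes form a path).** *Each $L_{l-1}$ is a function of $\mathrm{PA}_{v_l}$, and $v_1\to\dots\to v_m$ is a directed path in $\hat{\mathcal G}$.*

If $m\le k$, then $\tilde P\in\mathcal Q_k$ and no test has power above its level. We therefore assume $m>k$. Let $\mathcal C^*$ consist of the **last** $k$ active nodes, and define

$$\kappa:=\sum_{j\notin\mathcal C^*}c_j^2,\qquad \Psi(u,\sigma):=u+\frac{|u-\sigma|_+^2}{4\sigma}.$$

**Theorem 6 (Sample complexity).** *Fix the Gaussian model, the root cause, the candidate and $k<m$.*

1. *As $\varepsilon\to0$, uniformly over $s>0$,*
$$\log N^*=(1+o(1))\,\Psi\big(\log(1/\varepsilon),\,\kappa s\big).$$
2. *For $\varepsilon=1$ and $s\to0$, $\log N^*=\Theta(1/s)$.*

The leave-$k$-out version of Fisher's test discards the $k$ largest scores. The limit in part 1 instead discards the $k$ active nodes furthest downstream in the candidate, however small their scores.

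Part 1 also says that moderate outliers cannot be pooled. With $\varepsilon=N^{-b}$ and $0<b<1$, the boundary is

$$\kappa s=\big(1-\sqrt{1-b}\big)^2\log N.$$

This is where the strongest outlier first exceeds all ordinary samples on the variables preceding $\mathcal C^*$. For merely *detecting* a sparse Gaussian mixture, tests that pool evidence beat this boundary whenever $b<3/4$ (Ingster, 1997; Donoho and Jin, 2004). For falsifying a graph, no test beats it at any $b$.

The cost requires both unknown root causes and a single sample per regime.

**Proposition 7 (Labels or pairs restore polynomial rates).** *In the setting of Theorem 6, let $\gamma=\varepsilon\min(1,\delta)$. If the null class is $\mathcal Q_{\mathcal C}$ for a known set with $|\mathcal C|\le k$, then $O(\gamma^{-2})$ samples suffice. If the root causes are unknown but the samples come in pairs that share a member of $\mathcal Q_k$, then $O(\gamma^{-4})$ suffice.*

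### 4.3 Falsifying causal graphs with selected outliers

We now construct a test from the conditional scores

$$S_j(x):=-\log P\big(\tau_j(X_j,\mathrm{pa}_j)\ge\tau_j(x_j,\mathrm{pa}_j)\mid \mathrm{PA}_j=\mathrm{pa}_j\big).$$

The feature maps $\tau_j$ may depend on the parents, as $\tau_j=|Z_j|$ does.

Cut the variables after position $j$. We rank the samples on the first part and test them on the second. Let $T_j=\sum_{l\le j}S_l$ and

$$\operatorname{rk}_j(i):=\#\{i':T_j(x^{i'})\ge T_j(x^i)\},$$

so that $\operatorname{rk}_0(i)=N$. Write $\bar\Gamma_d(t)=e^{-t}\sum_{l<d}t^l/l!$ for $d\ge1$, and $\bar\Gamma_0=1$. Fisher's p-value for the nodes $J=\{j+1,\dots,n\}\setminus\mathcal C$ is $p^{j,\mathcal C}=\bar\Gamma_{|J|}(\sum_{l\in J}S_l)$.

**Proposition 8 (Upstream rank test).** *For arbitrary mechanisms and feature maps, the following is a p-value for $H_0$:*

$$p_{\rm rank}:=\min\Big\{1,\ (n+1)(1+\log N)\,\min_{i\le N}\ \max_{|\mathcal C|=k}\ \min_{0\le j\le n}\ \operatorname{rk}_j(i)\,p^{j,\mathcal C}(x^i)\Big\}.$$

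Since we minimise over $i$, the sample may be selected by any rule. Apart from the prefactor, the cut $j=0$ gives the leave-$k$-out Fisher p-value of OFJ with a Bonferroni correction.

To assess the test, let $N\to\infty$ with the graphs fixed, allowing $P$ and $\tilde P$ to vary. Suppose one sample, at a uniformly random position, comes from $\tilde P$ and the others from $P$. We do not assume Gaussianity, but only:

> **Stable strengths:** under $\tilde P$, $\log(M_j/M_{j-1})/\log N\to a_j\in[0,\infty)$ in probability, for every $j$.

With $A_j=a_1+\dots+a_j$ and $A_0=0$, define

$$a_j':=|A_j-1|_+-|A_{j-1}-1|_+,\qquad \theta:=\min_{|\mathcal C|=k}\sum_{j\notin\mathcal C}a_j'.$$

Thus the selection penalty $\log N$ is deducted from the scores in order, starting upstream. The $k$ largest remainders are then discarded.

**Theorem 9 (Optimal evidence from a selected outlier).** *Assume stable strengths.*

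1. *Every p-value $p$ for $H_0$ satisfies $-\log p\le(\theta+o_p(1))\log N$. This holds even if $p$ need only be valid for i.i.d. samples from a member of $\mathcal Q_k$.*
2. *If $S_j\ge(a_j-o_p(1))\log N$ under $\tilde P$ for every $j$, then $-\log p_{\rm rank}=(\theta+o_p(1))\log N$.*

By Markov's inequality, the condition in part 2 always holds when $\tau_j$ is the likelihood ratio of $\tilde P_{X_j\mid\mathrm{PA}_j}$ to $P_{X_j\mid\mathrm{PA}_j}$. Hence $\theta$ is always attainable. In the Gaussian model, $a_j=c_j^2\lim s/\log N$, and the condition holds for $\tau_j=|Z_j|$. This choice needs no knowledge of the fault, and it also attains the boundary of Theorem 6.

**Proposition 10 (One sample attains the boundary).** *In the setting of Theorem 6, take $\tau_j=|Z_j|$. Suppose $u=\log(1/\varepsilon)\to\infty$, $s/u\to\bar s\in(0,\infty)$ and $(\log N)/u\to\zeta<\infty$. If $\zeta>\Psi(1,\kappa\bar s)$, then $p_{\rm rank}\to0$ in probability under $H_1$.*

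## 5 Examples

**Strong outliers that falsify nothing.** Rarity is not necessary for the obstruction. Fix $s>0$ and $0<\eta<1$. Let

$$X\sim\mathrm{Exp}(1),\qquad Y:=U+B\,\mathbb I[X\ge s],$$

with independent $U\sim\mathrm{Unif}(0,1)$ and $B\sim\mathrm{Bern}(\eta)$. The fault adds $s$ to $X$ in every sample, so $\varepsilon=1$ and the upper-tail score of $X$ is always at least $s$.

For the candidate $Y\to X$, we have $M_2=e^s\mathbb I[X\ge s]$. On $\{Y>1\}$, $M_1=M_2=e^s$. On $\{Y<1\}$, $M_1=g:=(1-\eta)/(1-\eta e^{-s})$. Hence $\Omega\le(1-g)+g=1$, and no test has power above its level at any sample size. If the root cause is known, however, the Fisher test of OFJ gives $p\le e^{-s}$ from one sample with probability at least $\eta$. Both $s$ and $\eta$ were arbitrary.

**A reversed Gaussian chain.** Let the truth be $Y_1\to\dots\to Y_n$, with root cause $Y_1$ and squared edge correlations $\eta_i\in(0,1)$. These are the contraction coefficients in the power analysis of OFJ. Let the candidate reverse every edge. The variables $Y_{j+1},\dots,Y_n$ explain a fraction $\eta_1\cdots\eta_j$ of the variance of $Y_1$. All nodes are therefore active, and

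$$\kappa=\eta_1\cdots\eta_k.$$

The guarantees of OFJ rely on the part of the outlier that decays along an edge. Theorem 6 shows that, for rare outliers with unknown root causes, the leading term depends only on the part that survives $k$ edges.

**Selection on a reversed edge.** Take $n=2$, $k=1$ and $\eta=\eta_1$ in this chain, with $s$ proportional to $\log N$. To leading order, $-\log p$ is the positive part of

$$\min\{\eta s,\,(1-\eta)s\}-\log N\quad\text{for leave-one-out with a Bonferroni correction},$$

$$\min\{\eta s-\log N,\,(1-\eta)s\}\quad\text{for }p_{\rm rank}.$$

For $\eta>1/2$, the first test needs a score larger by the factor $\eta/(1-\eta)$, which is unbounded. Theorem 9 shows that the second expression cannot be improved.

## 6 Conclusion

A wrong graph can explain a fault by spreading the blame across samples. This makes some faults useless for falsification. In Gaussian models with rare outliers, it prevents pooling from improving on the single strongest outlier, to leading order in $\log N$. That outlier can still be used after selection, with the penalty charged to its upstream scores first.

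Our exact criterion is for $k=1$, and our asymptotics keep the graph fixed. A criterion for arbitrary mechanisms with $k\ge2$ remains open, as does the cost of estimating $P$.

## A Proofs

We use the following elementary bounds on the standard Gaussian tail:

$$e^{-(x+1)^2/2-1}\le\bar\Phi(x)\le\tfrac12e^{-x^2/2}\qquad(x\ge0).\tag{1}$$

### A.1 Proof of Lemma 1

If $\bar Q$ is a mixture of members of $\mathcal Q_k$, then $\bar Q^{\otimes N}$ is a mixture of distributions satisfying $H_0$. A level-$\alpha$ test rejects it with probability at most $\alpha$. Part 1 follows because total variation is subadditive over products.

For part 2, reject when $W=\prod_i(1+\psi(x^i)/(4B))\ge1/\alpha$. Under the null, $\mathbb EW\le1$, so the test has level $\alpha$. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Under the alternative, this gives $\mathbb EW^{-1}\le(1-\nu/(8B))^N$. By Markov's inequality, the test fails to reject with probability at most $\alpha^{-1}e^{-N\nu/(8B)}$. Solve for $N$ and round up, using $B/\nu\ge1$. ∎

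### A.2 Proof of Lemma 2

The factorisations of $P$ and $\tilde P$ along $\mathcal G$ differ in one mechanism. Mixing the two versions of that mechanism shows that $P_t$ factorises along $\mathcal G$, and hence along $\hat{\mathcal G}$. Also, $P_t$ and $P$ have the same null sets.

Consider the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. The ratio $F_j/F_{j-1}$ is the density of this law under $P_t$ with respect to the same law under $P$. Both laws depend on the predecessors only through $\mathrm{PA}_j$, which proves the first claim. The second follows by letting $t\to0$ along a sequence in

$$\frac1t\Big(\frac{F_j}{F_{j-1}}-1\Big)=\frac{M_j-M_{j-1}}{1-t+tM_{j-1}}.\qquad∎$$

### A.3 Proof of Theorem 3

Write $D_j=\varepsilon(M_{j-1}-M_j)$, so that $dP_\varepsilon/dP=1-\sum_jD_j$. By Lemma 2, we may take $D_j$ to be a function of $(X_j,\mathrm{PA}_j)$ with $\mathbb E_P[D_j\mid \mathrm{PA}_j]=0$. Let $w$ attain $\Delta$. A minimiser exists by continuity and compactness.

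**The counterfeit.** Let $D_j^\pm=|\pm D_j|_+$, and put

$$g_j=\lambda_jD_j^--\min(D_j^+,w_j),\qquad \lambda_j=\frac{\mathbb E_P[\min(D_j^+,w_j)\mid \mathrm{PA}_j]}{\mathbb E_P[D_j^-\mid \mathrm{PA}_j]},$$

with $0/0=0$. Since $D_j^+$ and $D_j^-$ have the same conditional mean, $0\le\lambda_j\le1$. The function $g_j$ depends only on $(X_j,\mathrm{PA}_j)$, has conditional mean zero, and is at least $-w_j$. It vanishes if $w_j=0$.

For $w_j>0$, the function $1+g_j/w_j$ is therefore the $P$-density of a member of $\mathcal Q_{\{j\}}$. Mixing these with weights $w_j$ gives the density $1+\sum_jg_j$. Now

$$|g_j+D_j|=|D_j-w_j|_++(1-\lambda_j)D_j^-,$$

and the two terms on the right have the same mean. The mixture is thus within total variation $\Delta$ of $P_\varepsilon$. Lemma 1(1) gives the power bound and the lower bound on $N^*$.

**The witness.** Let $t=\max_jP(D_j>w_j)$. If $w_i>0$, then $P(D_i\ge w_i)\ge t$. Otherwise, moving weight from $i$ to an index attaining $t$ would change the objective at the negative rate $P(D_i\ge w_i)-t$.

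We can therefore choose constants $\rho_j\in[0,1]$ such that

$$\phi_j:=\mathbb I[D_j>w_j]+\rho_j\mathbb I[D_j=w_j]$$

satisfies $\mathbb E_P\phi_j\le t$, with equality whenever $w_j>0$. Define

$$\psi_j=\mathbb E_P[\phi_j\mid \mathrm{PA}_j]-\phi_j,\qquad\psi=\sum_j\psi_j-t.$$

Let $Q\in\mathcal Q_{\{i\}}$. Each $\psi_j$ with $j\ne i$ has mean zero under $Q$. The parents of $i$ keep their ordinary distribution, so $\mathbb E_Q\psi_i\le\mathbb E_P\phi_i\le t$. Hence $\mathbb E_Q\psi\le0$.

Under $P$, both $(D_j)$ and the bounded sequence $(\psi_j)$ are martingale differences. Cross terms therefore vanish, and

$$\mathbb E_{P_\varepsilon}\psi_j=-\mathbb E_P[D_j\psi_j]=\mathbb E_P[D_j\phi_j]=\mathbb E_P|D_j-w_j|_++w_jt.$$

Summing gives $\mathbb E_{P_\varepsilon}\psi=\Delta$. Since $|\psi|\le n+1$, Lemma 1(2) applies with $\nu=\Delta$ and $B=(n+1)^2/\Delta$.

Finally, $\Delta=0$ exactly when some probability vector satisfies $w_j\ge\operatorname{ess\,sup}D_j$ for all $j$. These suprema are non-negative, so this is equivalent to $\varepsilon\Omega\le1$. ∎

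### A.4 Proof of Lemma 5

Let $l\ge2$ and $j=v_l$. Almost surely $\ell_j\ne1$, and $L_{l-1}=(M_j-M_{j-1})/(\ell_j-1)$. By Lemma 2, this is a function of $(X_j,\mathrm{PA}_j)$. Its logarithm is affine in $X_1,\dots,X_{v_{l-1}}$, with a non-zero coefficient on $X_{v_{l-1}}$. Since the covariance matrix is non-singular, every variable with a non-zero coefficient must belong to $\mathrm{PA}_j$. ∎

### A.5 Proof of Theorem 6

Write $u=\log(1/\varepsilon)$ and $\sigma=\kappa s$. Put $\sigma_l=s\sum_{i\le l}c_{v_i}^2$. Then $\log L_l$ has law $\mathcal N(\sigma_l,2\sigma_l)$ under $\tilde P$ and $\mathcal N(-\sigma_l,2\sigma_l)$ under $P$.

**Step 1: the counterfeit.** Suppose $\varepsilon<1/m$. Set

$$K=\frac1{m\varepsilon},\qquad \pi_l=\frac{L_{l-1}}K\,\mathbb I[L_{l-1}\le K]\in[0,1].$$

By Lemma 5, $\pi_l$ is a function of $\mathrm{PA}_{v_l}$. Consider the $P$-densities

$$q_l=1+\pi_l\Big(\frac{L_l}{L_{l-1}}-1\Big)\quad(l\le m-k),\qquad q_*=1+\pi_{m-k+1}\Big(\frac{L_m}{L_{m-k}}-1\Big).$$

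Under $q_l$, node $v_l$ tosses a coin with bias $\pi_l$ and, on heads, shifts its residual by $\delta c_{v_l}$. This distribution lies in $\mathcal Q_{\{v_l\}}$. Under $q_*$, one coin is tossed and, on heads, every $j\in\mathcal C^*$ shifts its residual by $\delta c_j$. For $k=1$ this lies in $\mathcal Q_1$. Step 2 shows that for $k\ge2$ it is a total variation limit of mixtures from $\mathcal Q_{\mathcal C^*}$.

Give each of these $m-k+1$ densities weight $1/m$, and give the remaining weight to $P$. The mixture has density

$$1+\varepsilon\sum_{l\le m-k}(L_l-L_{l-1})\,\mathbb I[L_{l-1}\le K]+\varepsilon(L_m-L_{m-k})\,\mathbb I[L_{m-k}\le K].$$

Without the indicators, this is $dP_\varepsilon/dP$. For $l<l'$, the martingale property gives

$$\tfrac12\mathbb E_P\big[|L_{l'}-L_l|\,\mathbb I[L_l>K]\big]\le\tilde P(L_l>K).$$

We have $L_0<K$, and $\sigma_l\le\sigma$ for $l\le m-k$. By (1), the distance from the mixture to $P_\varepsilon$ is at most

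$$\varepsilon\sum_{l=1}^{m-k}\tilde P(L_l>K)\le m\varepsilon\exp\Big(-\frac{|\log K-\sigma|_+^2}{4\sigma}\Big)=e^{-\Psi(u-\log m,\,\sigma)}.$$

Lemma 1(1) now yields

$$N^*\ge(\beta-\alpha)\,e^{\Psi(u-\log m,\,\sigma)}.\tag{2}$$

**Step 2: sharing the coin.** By Lemma 5, the nodes of $\mathcal C^*$ form a path $d_1\to\dots\to d_k$. Fix $h>0$ and let $\chi(x)=(-1)^{\lfloor x/h\rfloor}$. For $\xi\in\{\pm1\}^{k-1}$, define $Q_\xi\in\mathcal Q_{\mathcal C^*}$ as follows.

- Node $d_1$ tosses the coin and records its outcome as $b\in\{\pm1\}$.
- Node $d_i$, for $i>1$, computes $b=\xi_{i-1}\chi(x_{d_{i-1}})$ from its parent.
- Let $\nu_i$ be the Gaussian law that $q_*$ prescribes for $d_i$, given $b$ and its parents. For $i<k$, node $d_i$ draws from $\nu_i(\cdot\mid\chi=\xi_ib)$. Node $d_k$ draws from $\nu_k$.

By construction, all nodes use the same $b$. We may thus regard $b$ as passed on directly, so that $\xi_i$ is used only at node $d_i$. Averaging over uniform $\xi$ then gives the process defining $q_*$, with each $\nu_i$, $i<k$, replaced by

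$$\tfrac12\nu_i(\cdot\mid\chi=1)+\tfrac12\nu_i(\cdot\mid\chi=-1).$$

This law is at distance $|\nu_i(\chi=1)-\tfrac12|$ from $\nu_i$. Since $\chi(x+h)=-\chi(x)$, that distance is at most half the distance between $\nu_i$ and its translate by $h$. It tends to zero with $h$, uniformly in the mean of $\nu_i$. Coupling the two processes node by node proves the claim.

**Step 3: the witness.** Here $\varepsilon\in(0,1]$ is arbitrary. Define the events

$$U=\{L_{m-k}\ge4k/\varepsilon\},\qquad E_j=\{\delta c_jZ_j\le-\log(2k)\}\quad(j\in\mathcal C^*),$$

and let

$$\psi=\mathbb I_U\Big(1-\sum_{j\in\mathcal C^*}\frac{\mathbb I_{E_j}}{P(E_j)}\Big)-P(U).$$

Let $Q\in\mathcal Q_{\mathcal C}$ with $|\mathcal C|=k$. The event $U$ depends only on variables preceding $\mathcal C^*$. If $\mathcal C=\mathcal C^*$, then $Q(U)=P(U)$, so $\mathbb E_Q\psi\le0$. Otherwise choose $j\in\mathcal C^*\setminus\mathcal C$. Under $Q$, the residual $Z_j$ is standard Gaussian and independent of $X_1,\dots,X_{j-1}$. Hence

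$$\mathbb E_Q\psi\le\mathbb E_Q\big[\mathbb I_U(1-\mathbb I_{E_j}/P(E_j))\big]=0.$$

For the alternative, put $\mu=\varepsilon\tilde P(U)$. The likelihood ratios on these events give

$$P(U)\le\frac{\mu}{4k},\qquad\tilde P(E_j)\le \frac{P(E_j)}{2k}.$$

The events are independent under both $P$ and $\tilde P$, so

$$\mathbb E_{P_\varepsilon}\psi\ge(1-\varepsilon)(1-k)P(U)+\frac\mu2-P(U)\ge\frac\mu2-kP(U)\ge\frac\mu4.$$

Let $V=\sum_{j\in\mathcal C^*}1/P(E_j)$. Then $|\psi|\le V+1$. Since $P_\varepsilon(U)\le5\mu/4$,

$$\mathbb E_{P_\varepsilon}\psi^2\le2V^2P_\varepsilon(U)+2P(U)^2\le3V^2\mu.$$

Lemma 1(2), with $\nu=\mu/4$ and $B=12V^2$, gives $N^*\le48C_0V^2/\mu$.

Write $\Psi_+=\Psi(u+\log(4k),\sigma)$. By (1), $\log V=O(1+1/s)$ and $-\log\mu\le\Psi_++\sqrt{2\Psi_+}+2$. Therefore

$$\log N^*\le\Psi_++\sqrt{2\Psi_+}+O(1+1/s).\tag{3}$$

**Step 4: rare outliers.** The function $\Psi(u,\sigma)$ equals $u$ for $u\le\sigma$ and $(u+\sigma)^2/(4\sigma)$ otherwise. It follows that

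$$0\le\frac{\partial\log\Psi}{\partial u}\le\frac2u,\qquad\Psi\ge\max\Big(u,\frac{u^2}{4\sigma}\Big).$$

By the first bound, shifting $u$ by a constant changes $\Psi$ by a factor $1+O(1/u)$. By the second, $\sqrt\Psi+1+1/s=o(\Psi)$ as $u\to\infty$. Both statements are uniform in $s$, so (2) and (3) prove part 1.

**Step 5: weak outliers.** For $\varepsilon=1$, (3) gives $\log N^*=O(1/s)$. For the lower bound, apply Theorem 3 with weight $1/m$ on each active node. Inactive nodes contribute nothing to $\Delta$.

Let $E=\{\max_l|\log L_l|>1/(4m)\}$. Outside $E$, we have $L_{l-1}-L_l\le2\sinh(1/(4m))\le1/m$. Since $\mathbb E_PL_l^2\le e^{2s}$, the Cauchy–Schwarz inequality gives

$$\Delta\le\sum_{l=1}^m\mathbb E_P[L_{l-1}\mathbb I_E]\le me^sP(E)^{1/2}.$$

For $s\le1/(8m)$, (1) gives $P(E)\le2m\exp(-1/(256m^2s))$. Together with $N^*\ge(\beta-\alpha)/\Delta$, this proves part 2. ∎

### A.6 Proof of Proposition 7

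For active $j$, let $g_j=\operatorname{sign}(c_jZ_j)$. It has mean zero whenever $j$ is not a root cause under the null. Its mean under $P_\varepsilon$ is $\bar g_j=\varepsilon(1-2\bar\Phi(\delta|c_j|))$. The smallest of these means, $\bar g$, is of order $\gamma$.

If $\mathcal C$ is known, choose an active $j\notin\mathcal C$. Apply Lemma 1(2) with $\psi=g_j$, $\nu=\bar g$ and $B=1/\bar g$.

For a pair $(x,x')$, use

$$\psi=\bar g^2-\sum_{j\text{ active}}(g_j(x)-\bar g_j)(g_j(x')-\bar g_j).$$

Under $Q\otimes Q$ its mean is $\bar g^2-\sum_j(\mathbb E_Qg_j-\bar g_j)^2$. This is non-positive for $Q\in\mathcal Q_k$, because some active node is not a root cause. It equals $\bar g^2$ for $Q=P_\varepsilon$. Apply Lemma 1(2) with $\nu=\bar g^2$ and $B=(4m+1)^2/\bar g^2$. ∎

### A.7 Proof of Proposition 8

Let sample $i$ be drawn from a member of $\mathcal Q_{\mathcal C_i}$, where $|\mathcal C_i|=k$. For $l\notin\mathcal C_i$, its score $S_l$ is stochastically dominated by $\mathrm{Exp}(1)$ conditionally on all predecessors. By induction, a sum of $d$ such scores is dominated by a sum of $d$ independent exponentials.

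Fix $j$ and condition on the first $j$ coordinates of every sample. The ranks $\operatorname{rk}_j(i)$ are then fixed, and each $p^{j,\mathcal C_i}(x^i)$ is a valid p-value. Since $\sum_i1/\operatorname{rk}_j(i)\le1+\log N$, a union bound gives

$$\Pr\big(\exists i:\operatorname{rk}_j(i)\,p^{j,\mathcal C_i}(x^i)\le t\big)\le t(1+\log N).$$

If $p_{\rm rank}\le\alpha<1$, this event occurs for some $j$ with $t=\alpha/((n+1)(1+\log N))$. Summing over the $n+1$ cuts completes the proof. ∎

### A.8 Proof of Theorem 9

Let $\mathbb A$ denote the law of the batch containing one outlier.

**Part 1.** Let $\mathcal C$ attain $\theta$, and take $t=1/N$ in Lemma 2. Then $\prod_{j\in\mathcal C}F_j/F_{j-1}$ is the $P$-density of some $Q\in\mathcal Q_{\mathcal C}$, and

$$R:=\frac{dP_{1/N}}{dQ}=\prod_{j\notin\mathcal C}\frac{F_j}{F_{j-1}},\qquad\mathbb E_PR=1.$$

Under $\tilde P$, we have $\log F_j/\log N\to|A_j-1|_+$, so $\log R/\log N\to\theta$ in probability.

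Fix $\gamma>0$. By Markov's inequality, the product of $R$ over the ordinary samples exceeds $N^\gamma$ with probability at most $N^{-\gamma}$. Hence $\prod_iR(x^i)\le N^{\theta+2\gamma}$ with $\mathbb A$-probability tending to one.

Expanding the product of mixtures gives the inequality of measures

$$P_{1/N}^{\otimes N}\ge(1-1/N)^{N-1}\mathbb A\ge\mathbb A/e.$$

A change of measure therefore yields

$$\mathbb A(p\le N^{-\theta-3\gamma})\le o(1)+eN^{\theta+2\gamma}\,Q^{\otimes N}(p\le N^{-\theta-3\gamma})\le o(1)+eN^{-\gamma}.$$

Only validity under $Q^{\otimes N}$ was used.

**Part 2.** By part 1, it suffices to bound $-\log p_{\rm rank}$ from below. If $A_n\le1$, then $\theta=0$ and there is nothing to prove. Assume $A_n>1$, and let $i$ index the outlier.

For $0<\gamma<A_j$, with probability tending to one, $T_j(x^i)\ge(A_j-\gamma)\log N$. The expected number of ordinary samples reaching this value is at most

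$$N\bar\Gamma_j((A_j-\gamma)\log N)=N^{1-A_j+\gamma+o(1)}.$$

Thus $\operatorname{rk}_j(i)\le N^{|1-A_j|_++o_p(1)}$, which also holds trivially if $A_j=0$. For every $j$ and $\mathcal C$, it follows that

$$\frac{-\log\big(\operatorname{rk}_j(i)\,p^{j,\mathcal C}(x^i)\big)}{\log N}\ge\sum_{l>j,\ l\notin\mathcal C}a_l-|1-A_j|_+-o_p(1).\tag{4}$$

Let $j^*$ be the first index with $A_{j^*}>1$. Then $a_l'=0$ for $l<j^*$, $a_{j^*}'=A_{j^*}-1$, and $a_l'=a_l$ for $l>j^*$. Choose $j=j^*$ if $j^*\in\mathcal C$, and $j=j^*-1$ otherwise. In both cases the right side of (4) is

$$\sum_{l\notin\mathcal C}a_l'-o_p(1)\ge\theta-o_p(1).$$

There are finitely many sets $\mathcal C$, and the prefactor in $p_{\rm rank}$ is $N^{o(1)}$. ∎

### A.9 Proof of Proposition 10

Let $j=v_{m-k}$ and $W=\kappa^{-1/2}\sum_{l\le j}c_lZ_l$. By (1), $S_l\ge Z_l^2/2$, so $T_j\ge W^2/2$ by Cauchy–Schwarz.

Since $\zeta>1$, the batch contains $e^{(\zeta-1+o_p(1))u}$ outliers. Each has $W\sim\mathcal N(\sqrt{2\kappa s},1)$. By (1), their largest value of $T_j$ is at least $(\zeta'-o_p(1))u$, where

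$$\zeta'=\big(\sqrt{\kappa\bar s}+\sqrt{\zeta-1}\big)^2.$$

The assumption $\zeta>\Psi(1,\kappa\bar s)$ implies $2\sqrt{\kappa\bar s(\zeta-1)}>1-\kappa\bar s$, which is equivalent to $\zeta'>\zeta$. Among ordinary samples, the largest $T_j$ is at most $(\zeta+o_p(1))u$. With probability tending to one, the outlier $i$ with the largest $T_j$ therefore has $\operatorname{rk}_j(i)=1$.

For $\mathcal C=\mathcal C^*$, use the cut $0$. It gives

$$N\,p^{0,\mathcal C}(x^i)\le e^{-(\zeta'-\zeta-o_p(1))u}.$$

For any other $\mathcal C$, use the cut $j$ and choose $l\in\mathcal C^*\setminus\mathcal C$. Given which samples are outliers, the choice of $i$ depends only on the first $j$ residuals. Hence $Z_l(x^i)$ still has law $\mathcal N(\delta c_l,1)$, and

$$p^{j,\mathcal C}(x^i)\le e^{-(c_l^2\bar s-o_p(1))u}.$$

Both bounds decay exponentially in $u$, while the prefactor in $p_{\rm rank}$ is $O(u)$. ∎
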